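\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\expert}{{\pi_{\mathrm{E}}}}
\newcommand{\ctrue}{c_{\mathrm{true}}}
\newcommand{\wtrue}{w_{\mathrm{true}}}

\title{Imitation Learning in Discounted Linear MDPs\\ without confidence bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

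\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Viano, Skoulakis and Cevher that imitation learning in discounted linear MDPs needs no exploration assumption. The proof uses a new algorithm, whose critic is ordinary least squares on Monte Carlo returns. The critic is exactly unbiased on an ellipsoid generated by the sampled features, and a symmetry argument shows that the learner rarely leaves this ellipsoid. The analysis needs no bonuses, self-normalized concentration, covering numbers, elliptical potentials or bounds on the drift of the policy. It also lowers the number of MDP interactions from $\widetilde{\cO}(d^3(1-\gamma)^{-8}\epsilon^{-4})$ to $\widetilde{\cO}(d(1-\gamma)^{-7}\epsilon^{-3})$.
\end{abstract}

\section{Introduction}

In imitation learning, a learner receives trajectories of an expert policy $\expert$ and may then act in a Markov Decision Process (MDP) with unknown dynamics. It never observes the cost, but it must perform almost as well as the expert. We consider discounted MDPs whose cost and dynamics are linear in $d$ known features \cite{jin}, and we write $H=(1-\gamma)^{-1}$ for the effective horizon.

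An early guarantee for this problem \cite{ppil} assumed that every policy of the learner excites all feature directions. Viano, Skoulakis and Cevher removed that assumption. Their main result \cite[Theorem 1]{source} states that there is an $(\epsilon+\epsilon_E)$-suboptimal algorithm which uses
\begin{equation}\label{eq:source}
\widetilde{\cO}\Big(\frac{d^3H^8\log|\cA|}{\epsilon^4}\Big)\ \text{state action pairs from the MDP}
\quad\text{and}\quad
\widetilde{\cO}\Big(\frac{dH^2}{\epsilon_E^2}\Big)\ \text{demonstrations.}
\end{equation}
Their algorithm, ILARL, keeps its value estimates optimistic at all state action pairs with high probability. Most of their proof is spent on establishing this property and paying for it.

\paragraph{Our contribution}
We prove \eqref{eq:source}, with better bounds, using a critic that is \textbf{optimistic only in conditional expectation}. This is enough for exponential weights, and it is much easier to obtain. Beyond basic probability and linear algebra, the only result we quote for the main theorem is Hoeffding's lemma. Table~\ref{tab} lists the tools that are no longer needed.

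The algorithm that witnesses the theorem is different from ILARL, and we make no claim about the iterates of ILARL. It follows the same interaction protocol, returns a stationary policy, and runs in polynomial time independent of the number of states. The separate finite horizon result \cite[Theorem 2]{source} is not treated here.

\begin{table}[t]
\centering\small
\caption{\label{tab}\textbf{Three proofs of \eqref{eq:source}} and the tools on which they rely.}
\begin{tabular}{lccc}
\toprule
 & Viano et al.\ \cite{source} & Moulin et al.\ \cite{mnv} & This paper\\
\midrule
Bonuses and self-normalized concentration & yes & yes & no\\
Covering of a class of value functions & yes & yes & no\\
Elliptical potential lemma & yes & yes & no\\
Drift between consecutive policies & yes & yes & no\\
Epochs and restarts & no & yes & no\\
Leave-one-out bound (Lemma~\ref{lem:loo}) & no & no & yes\\
\midrule
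Dependence of the interactions on $\epsilon$ & $\epsilon^{-4}$ & $\epsilon^{-2}$ & $\epsilon^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Works}
Matching feature expectations through a game between a cost and a policy goes back to \cite{abbeel,syed}. We use the online form of this reduction from \cite{shani,source}, with projected gradient steps \cite{zinkevich} for the cost and exponential weights at each state \cite{mdpe} for the policy. We claim no novelty for this part, or for the count of demonstrations.

Moulin, Neu and Viano \cite{mnv} improved \eqref{eq:source} to the optimal rate $\epsilon^{-2}$, which we do not reach. They keep the confidence bounds of \cite{jin} and, inspired by \cite{cassel}, add transitions to an absorbing state of maximal value. Truncating the horizon and applying \cite[Theorem 2]{source} is another route, which again rests on the uniform concentration bound of \cite{jin}. The offline method of \cite{spoil} avoids exploration altogether, but its bound on the expert data is worse in $H$.

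Our critic combines several existing ideas. Assigning the best possible value outside a known set, and paying for the probability of leaving that set, is the principle of $E^3$ and R-max \cite{e3,rmax}. PC-PG and COPOE \cite{pcpg,copoe} use ellipsoidal known sets and Monte Carlo regression, together with bonuses and a policy cover. Fresh on-policy batches appear, with bonuses, in \cite{sherman,onpg,source}. In particular, \cite{onpg} uses them to avoid covering arguments for a fixed reward and a finite horizon.

The closest estimator is that of Levy, Rosenberg, Cohen and Mansour \cite{levy}, who build on \cite{kulkarni}. They cut sampled returns at the first unestimated state and normalize by realized visit counts, or by Gram matrices in the linear case. They observe that their tabular estimate needs no bonus and is essentially unbiased when the policy is frozen. Their goal is $\sqrt K$ regret with bandit feedback, for a finite horizon and an oblivious adversary. To reach it they let the policy move during a block and must control the resulting bias. Our observation is that if one frozen batch defines both the regression and the known set, there is no bias at all, and exploration reduces to a known fact about leverage scores \cite{tan,mourtada}.

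\section{Background and Notation}

An MDP has finite state and action spaces $\cS$ and $\cA$ with $|\cA|\ge2$, a transition kernel $P$, an initial distribution $\nu_0$ and a discount factor $\gamma\in[0,1)$. Costs take values in $[-1,1]$. We write $x=(s,a)$ for a state action pair, $Pv(x)=\sum_{s'}P(s'|x)v(s')$, and $\norm{\cdot}$ for the Euclidean norm.

As in \cite[Protocol 1]{source}, an \emph{episode} of a policy $\pi:\cS\to\Delta_{\cA}$ starts from $s_0\sim\nu_0$ and follows $\pi$ and $P$. After each pair it ends with probability $1-\gamma$, independently of everything else. It is therefore a path $(x_0,\dots,x_L)$ with $\P(L\ge t)=\gamma^t$.

\medskip\noindent\textbf{Value functions and occupancy measures}
The occupancy measure $\mu^\pi$ is the law of the last pair $x_L$. The expected discounted cost of $\pi$ is $\E_{s\sim\nu_0}V^\pi(s;c)=H\ip{\mu^\pi}{c}$. For every $v:\cS\to\R$, telescoping $\sum_t\gamma^t(v(s_t)-\gamma v(s_{t+1}))$ along an infinite trajectory gives
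\begin{equation}\label{eq:flow}
\E_{(s,a)\sim\mu^\pi}\big[v(s)-\gamma Pv(s,a)\big]=(1-\gamma)\ip{\nu_0}{v}.
\end{equation}

\noindent\textbf{Imitation Learning}
The learner holds a dataset $\mathcal D$ of $\tau_E$ independent episodes of $\expert$, and it can play episodes of its own.

\begin{defn}[\cite{source}]
An algorithm is \textbf{$\epsilon$-suboptimal} if its output $\pi$ satisfies $H\,\E\ip{\mu^\pi-\mu^{\expert}}{\ctrue}\le\epsilon$, where $\ctrue$ is the unknown true cost.
\end{defn}

\subsection{Setting}

The learner knows a matrix $\Phi$ with rows $\phi(x)\in\R^d$. Let $\lambda^\pi=\Phi^\top\mu^\pi$, and let $\cW$ be the Euclidean unit ball of $\R^d$.

\begin{assumption}\label{ass:lin}
\textbf{Linear MDP} $P=\Phi M$ for an unknown matrix $M$, and $\norm{\phi(x)}\le1$ for all $x$.
\end{assumption}
\begin{assumption}\label{ass:cost}
\textbf{Realizable cost} $\ctrue=\Phi\wtrue$ for an unknown $\wtrue\in\cW$.
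\end{assumption}

Assumption~\ref{ass:lin} is weaker than its counterpart in \cite{source}, which bounds the features in $\ell_1$ and also bounds $M$. The unit ball is the normalization of cost vectors used in \cite{source}. Appendix~\ref{app:ext} shows that \eqref{eq:source} holds without it as well.

\section{Main Result and techniques}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lin} and~\ref{ass:cost} hold, and let $0<\epsilon\le2H$ and $\epsilon_E>0$. There is an $(\epsilon+\epsilon_E)$-suboptimal algorithm which uses
\[
\cO\Big(\frac{dH^7\log|\cA|}{\epsilon^3}\log\frac{8H}{\epsilon}\Big)\ \text{state action pairs from the MDP}
\quad\text{and}\quad
\tau_E=\Big\lceil\frac{4H^2}{\epsilon_E^2}\Big\rceil\ \text{demonstrations.}
\]
\end{theorem}

\begin{remark}
Since $\log(8H/\epsilon)\le8H/\epsilon$, Theorem~\ref{thm:main} implies \eqref{eq:source}. For $\epsilon>2H$ every policy meets the requirement. A high probability version is given in Appendix~\ref{app:ext}.
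\end{remark}

\subsection{Technique overview}

\paragraph{Reduction to online learning}
A cost player takes gradient steps to separate the features of the learner from those of the expert. If the policy player has small regret against the resulting costs, the two feature expectations must be close on average. The difficulty lies in bounding this regret when $P$ is unknown.

\paragraph{An unbiased critic}
Given sampled features $u_1,\dots,u_n$, call a pair $x$ \emph{known} if $\phi(x)=\sum_i\beta_iu_i$ with $\norm{\beta}\le1$. By linearity, the same combination of the sampled returns is an unbiased estimate of the value of $x$. Its noise may be of constant order, but exponential weights averages that noise over the rounds. Unknown pairs receive the lowest possible cost.

\paragraph{Exploration by symmetry}
The price of this optimism is the probability that the current policy meets an unknown pair. Among any $n+1$ vectors in $\R^d$, at most $2d$ fail to be such a combination of the others. A fresh sample is therefore unknown with probability at most $2d/(n+1)$, whatever its distribution.

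\section{Online Learning in Adversarial Linear MDPs}

Algorithm~\ref{alg:round} describes one round of the policy player. Given a cost $c$ and a set of known pairs, the \emph{score} of a path is
\begin{equation}\label{eq:score}
\mathrm{score}(x_0,\dots,x_L)=
\begin{cases}
c(x_L)&\text{if $x_0,\dots,x_L$ are all known,}\\
-1&\text{otherwise.}
\end{cases}
\end{equation}

\begin{algorithm}[h]
\caption{One round of the policy player.}\label{alg:round}
\begin{algorithmic}[1]
\STATE \textbf{Input:} policy $\pi$, cost $c$, batch size $n$, window $T$, step size $\eta$.
\STATE Play $n$ episodes $(x^i_0,\dots,x^i_{L_i})$ of $\pi$. Draw $t_1,\dots,t_n$ independently and uniformly from $\{0,\dots,T-1\}$.
\STATE Set $u_i=\phi(x^i_{t_i})$ if $t_i\le L_i$, and $u_i=0$ otherwise.
\STATE Let $\cE=\{\sum_i\beta_iu_i:\norm{\beta}\le1\}$. Call $x$ known if $\phi(x)\in\cE$, and then let $\beta(x)$ be the shortest vector with $\phi(x)=\sum_i\beta_i(x)u_i$.
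\STATE Set $y_i=\mathrm{score}(x^i_{t_i},\dots,x^i_{L_i})$ if $t_i\le L_i$, and $y_i=0$ otherwise.
\STATE Set $\hat q(x)=\sum_i\beta_i(x)y_i$ if $x$ is known, and $\hat q(x)=-1$ otherwise.
\STATE \textbf{Return} $\pi'(a|s)=\pi(a|s)e^{-\eta\hat q(s,a)}/Z(s)$, where $Z(s)=\sum_b\pi(b|s)e^{-\eta\hat q(s,b)}$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We use Hoeffding's lemma \cite{hoeffding}: if $Y\in[-1,1]$, then $\E e^{bY}\le e^{b\E Y+b^2/2}$ for all $b\in\R$.

\begin{theorem}\label{thm:regret}
Let Assumption~\ref{ass:lin} hold. Let $\pi^1$ be uniform, and let $\pi^{k+1}$ be the output of Algorithm~\ref{alg:round} on $(\pi^k,c^k)$ with $\eta=\sqrt{\log|\cA|/K}$. Each cost $c^k=\Phi w^k$ has values in $[-1,1]$ and may depend on everything that precedes round $k$. Then, for every fixed policy $\pi^\star$,
\[
\frac1K\,\E\sum_{k=1}^K\ip{\mu^{\pi^k}-\mu^{\pi^\star}}{c^k}\ \le\ \rho\ \triangleq\ 2H\sqrt{\frac{\log|\cA|}{K}}+2\gamma^T+\frac{4dT}{n}.
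\]
\end{theorem}

\begin{proof}
Consider one round with input $\pi$ and $c=\Phi w$, conditionally on the past. Let $\cG$ be generated by the times $t_i$ and the prefixes $(x^i_0,\dots,x^i_{\min(t_i,L_i)})$. It determines the $u_i$, the known pairs and the vectors $\beta(x)$.

Holding the known set fixed, let $q(x)\in[-1,1]$ be the expected score of a fresh episode of $\pi$ started from the pair $x$, and let $v(s)=\sum_a\pi(a|s)q(s,a)$. These functions are also determined by $\cG$. Conditioning on the first step of the fresh episode gives
\begin{equation}\label{eq:bellman}
q(x)\le(1-\gamma)c(x)+\gamma Pv(x),\qquad\text{with equality if $x$ is known.}
\end{equation}
For unknown $x$, the inequality holds because $q(x)=-1$ and $c,v\ge-1$. By Assumption~\ref{ass:lin}, the right side of \eqref{eq:bellman} equals $\ip{\phi(x)}{\theta}$ with $\theta=(1-\gamma)w+\gamma Mv$.

\medskip\noindent\emph{Unbiasedness.}
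Given $\cG$, the tails $(x^i_{t_i},\dots,x^i_{L_i})$ with $t_i\le L_i$ are independent episodes of $\pi$ started from $x^i_{t_i}$, by the Markov property. These starting pairs are known, since $u_i\in\cE$. Hence, given $\cG$, the $y_i\in[-1,1]$ are independent with means $\ip{u_i}{\theta}$. This includes the indices with $t_i>L_i$, where $u_i=0$ and $y_i=0$. For known $x$, the conditional mean of $\hat q(x)$ is therefore $\sum_i\beta_i(x)\ip{u_i}{\theta}=\ip{\phi(x)}{\theta}=q(x)$. Applying Hoeffding's lemma to each $y_i$ and using $\norm{\beta(x)}\le1$, we obtain
\begin{equation}\label{eq:unbiased}
\E[\hat q(x)\mid\cG]=q(x),\qquad \E[e^{-\eta\hat q(x)}\mid\cG]\le e^{-\eta q(x)+\eta^2/2}.
\end{equation}
Both relations also hold for unknown $x$, where $\hat q(x)=q(x)=-1$.

\medskip\noindent\emph{Policy improvement.}
By \eqref{eq:unbiased} and Hoeffding's lemma for $q(s,a)$ with $a\sim\pi(\cdot|s)$, we have $\E[Z(s)\mid\cG]\le e^{-\eta v(s)+\eta^2}$. Jensen's inequality then gives
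\[
\E\Big[\log\frac{\pi'(a|s)}{\pi(a|s)}\Bigm|\cG\Big]=-\eta q(s,a)-\E[\log Z(s)\mid\cG]\ \ge\ \eta\big(v(s)-q(s,a)\big)-\eta^2.
\]
Let $\Psi(\pi)=\E_{(s,a)\sim\mu^{\pi^\star}}\log\pi(a|s)$. Average the last display over $\mu^{\pi^\star}$, bound $q$ by \eqref{eq:bellman}, and apply \eqref{eq:flow} to $\pi^\star$:
\begin{equation}\label{eq:progress}
\E[\Psi(\pi')\mid\cG]-\Psi(\pi)\ \ge\ \frac{\eta}{H}\big(\ip{\nu_0}{v}-\ip{\mu^{\pi^\star}}{c}\big)-\eta^2.
\end{equation}

\noindent\emph{Price of optimism.}
Take an independent episode $(x_0,\dots,x_L)$ of $\pi$. Its expected score given $\cG$ is $\ip{\nu_0}{v}$, while $\E\,c(x_L)=\ip{\mu^\pi}{c}$. The score and $c(x_L)$ differ by at most $2$, and only if the episode contains an unknown pair. Let $p$ be the probability of this event, over both the batch and the new episode. Then
\begin{equation}\label{eq:price}
\E\ip{\nu_0}{v}\ge\ip{\mu^\pi}{c}-2p.
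\end{equation}
Form $u_0$ from the new episode and a new uniform time, as in Step~3. The vectors $u_0,\dots,u_n$ are i.i.d., and $0\in\cE$. A union bound and Lemma~\ref{lem:loo} in Appendix~\ref{app:tech} give
\[
p\ \le\ \P(L\ge T)+\sum_{t<T}\P(L\ge t,\ x_t\text{ unknown})\ =\ \gamma^T+T\,\P(u_0\notin\cE)\ \le\ \gamma^T+\frac{2dT}{n}.
\]

\noindent\emph{Summing over rounds.}
Take expectations in \eqref{eq:progress}, insert \eqref{eq:price} and sum over $k$. Since $\Psi(\pi^1)=-\log|\cA|$ and $\Psi\le0$,
\[
\log|\cA|\ \ge\ \frac{\eta}{H}\sum_{k=1}^K\Big(\E\ip{\mu^{\pi^k}-\mu^{\pi^\star}}{c^k}-2\gamma^T-\frac{4dT}{n}\Big)-K\eta^2.
\]
Multiplying by $H/(\eta K)$ and substituting $\eta$ proves the claim.
\end{proof}

\section{Imitation Learning in Discounted MDPs}

Algorithm~\ref{alg:il} adds the cost player. We write $\Pi_{\cW}$ for the Euclidean projection onto $\cW$.

\begin{algorithm}[h]
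\caption{Imitation learning with an unbiased critic.}\label{alg:il}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dataset $\mathcal D$, integers $K,n,T$. Set $\eta=\sqrt{\log|\cA|/K}$, $\alpha=1/(2\sqrt K)$, $w^1=0$ and $\pi^1$ uniform.
\STATE Let $\hat\lambda$ be the average of $\phi$ over the last pairs of the episodes in $\mathcal D$.
\FOR{$k=1,\dots,K$}
\STATE Obtain $\pi^{k+1}$ by running Algorithm~\ref{alg:round} on $\pi^k$ and $c^k=\Phi w^k$.
\STATE Let $z^k$ be the feature vector of the last pair in the first episode of this round.
\STATE Set $w^{k+1}=\Pi_{\cW}[w^k+\alpha(z^k-\hat\lambda)]$.
\ENDFOR
\STATE \textbf{Return} one of $\pi^1,\dots,\pi^K$, chosen uniformly at random.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:il}
Under Assumption~\ref{ass:lin}, the average $\bar\lambda=\frac1K\sum_k\lambda^{\pi^k}$ in Algorithm~\ref{alg:il} satisfies
\[
\E\norm{\bar\lambda-\lambda^{\expert}}\le\rho+\frac{3}{\sqrt K}+\frac{2}{\sqrt{\tau_E}}.
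\]
\end{theorem}

\begin{proof}
Let $\bar z=\frac1K\sum_kz^k$ and $g^k=z^k-\hat\lambda$, so that $\norm{g^k}\le2$. Projection is nonexpansive, so for every $w\in\cW$,
\[
\norm{w^{k+1}-w}^2\le\norm{w^k-w}^2-2\alpha\ip{w-w^k}{g^k}+4\alpha^2.
\]
Summing gives $\sum_k\ip{w-w^k}{g^k}\le\frac1{2\alpha}+2\alpha K=2\sqrt K$. Maximizing over $w\in\cW$ yields
\[
\norm{\bar z-\hat\lambda}\le\frac1K\sum_{k=1}^K\ip{w^k}{g^k}+\frac2{\sqrt K}.
\]
Given $\mathcal D$ and the earlier rounds, $z^k$ has mean $\lambda^{\pi^k}$. Thus $\ip{w^k}{g^k}$ has conditional mean $\ip{\mu^{\pi^k}-\mu^{\expert}}{c^k}+\ip{w^k}{\lambda^{\expert}-\hat\lambda}$. Theorem~\ref{thm:regret} with $\pi^\star=\expert$, applied conditionally on $\mathcal D$, gives
\begin{equation}\label{eq:cert}
\E\big[\norm{\bar z-\hat\lambda}\bigm|\mathcal D\big]\le\rho+\frac2{\sqrt K}+\norm{\hat\lambda-\lambda^{\expert}}.
\end{equation}
Finally, $\bar z-\bar\lambda$ and $\hat\lambda-\lambda^{\expert}$ are averages of $K$ and $\tau_E$ martingale differences, each with expected squared norm at most $1$. By orthogonality, their expected norms are at most $1/\sqrt K$ and $1/\sqrt{\tau_E}$. The triangle inequality finishes the proof.
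\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:il} with
\[
K=\Big\lceil\frac{576H^4\log|\cA|}{\epsilon^2}\Big\rceil,\qquad
T=\Big\lceil H\log\frac{8H}{\epsilon}\Big\rceil,\qquad
n=\Big\lceil\frac{16dHT}{\epsilon}\Big\rceil.
\]
Its suboptimality is $H\,\E\ip{\wtrue}{\bar\lambda-\lambda^{\expert}}$. By Theorem~\ref{thm:il} and the inequalities $3\le4H\sqrt{\log|\cA|}$ and $\gamma^T\le e^{-T/H}$, this is at most
\[
6H^2\sqrt{\frac{\log|\cA|}{K}}+2H\gamma^T+\frac{4dHT}{n}+\frac{2H}{\sqrt{\tau_E}}\ \le\ \frac{3\epsilon}4+\epsilon_E.
\]
The $Kn$ episodes have total length with mean $HKn$ and variance at most $H^2Kn$. To make the budget deterministic, stop and return any policy if more than $2HKn$ pairs are required. By Chebyshev's inequality this has probability at most $1/(Kn)$, so it adds at most $2H/(Kn)\le\epsilon/4$ to the suboptimality. The budget $2HKn$ has the stated order.
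\end{proof}

\begin{remark}
No enumeration of states is needed. Let $\Lambda=\sum_iu_iu_i^\top$, with pseudoinverse $\Lambda^\dagger$. A pair $x$ is known exactly when $\phi(x)$ lies in the range of $\Lambda$ and $\phi(x)^\top\Lambda^\dagger\phi(x)\le1$. In that case $\hat q(x)=\phi(x)^\top\Lambda^\dagger\sum_iu_iy_i$ is the least squares prediction. Each round therefore stores $\cO(d^2)$ numbers, and evaluating $\pi^k(\cdot|s)$ takes $\cO(k|\cA|d^2)$ arithmetic operations.
\end{remark}

\section{Conclusions}

The guarantee of \cite{source} follows from an unbiased critic, the usual potential argument for exponential weights, and a bound on the average leverage score. The proof is short because every batch serves a single policy update. This is also why the rate is $\epsilon^{-3}$. We do not know whether an equally short argument reaches the rate $\epsilon^{-2}$ of \cite{mnv}.

\appendix

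\section{Technical Lemma}\label{app:tech}

The following leave-one-out argument is familiar from random design regression, see for example \cite{tan,mourtada}. We include its proof.

\begin{lemma}\label{lem:loo}
Let $u_0,\dots,u_n$ be i.i.d.\ random vectors in $\R^d$, and let $\cE=\{\sum_{i=1}^n\beta_iu_i:\norm{\beta}\le1\}$. Then $\P(u_0\notin\cE)\le2d/(n+1)$.
\end{lemma}

\begin{proof}
Let $U$ be the matrix with columns $u_0,\dots,u_n$. Let $G$ be the orthogonal projector of $\R^{n+1}$ onto the row space of $U$, and let $h=G_{00}\ge0$. The identities $UG=U$ and $G^\top G=G$ give
\[
(1-h)u_0=\sum_{i=1}^nG_{i0}u_i,\qquad\sum_{i=1}^nG_{i0}^2=h(1-h).
\]
If $h\le1/2$, the coefficients $\beta_i=G_{i0}/(1-h)$ satisfy $\norm{\beta}^2=h/(1-h)\le1$, so $u_0\in\cE$. The diagonal entries of $G$ are identically distributed and sum to $\operatorname{rank}U\le d$. Hence $\E h\le d/(n+1)$, and Markov's inequality gives $\P(h>1/2)\le2d/(n+1)$.
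\end{proof}

\section{Two variants of the guarantee}\label{app:ext}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\paragraph{High probability}
The guarantee for the average of the iterates is also stated with high probability in \cite{source}. We recover this form by repetition, because $\norm{\bar z-\hat\lambda}$ is observable. Run Algorithm~\ref{alg:il} independently $m=\lceil\log_2(3/\delta)\rceil$ times on the same dataset, and keep the run with the smallest $\norm{\bar z-\hat\lambda}$. By Markov's inequality given $\mathcal D$, this smallest value exceeds twice the right side of \eqref{eq:cert} with probability at most $2^{-m}\le\delta/3$.

By \cite[Theorem 3.5]{pinelis}, a sum of $N$ martingale differences in $\R^d$, each of norm at most $2$, has norm at least $r$ with probability at most $2e^{-r^2/(8N)}$. Let $\ell=\log(6m/\delta)$. With probability at least $1-2\delta/3$, we then have $\norm{\hat\lambda-\lambda^{\expert}}\le\sqrt{8\ell/\tau_E}$, and $\norm{\bar z-\bar\lambda}\le\sqrt{8\ell/K}$ in all $m$ runs. With probability at least $1-\delta$, the selected run therefore satisfies
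\[
\frac HK\sum_{k=1}^K\ip{\mu^{\pi^k}-\mu^{\expert}}{\ctrue}\le H\norm{\bar\lambda-\lambda^{\expert}}\le H\Big(2\rho+\frac{4+\sqrt{8\ell}}{\sqrt K}+3\sqrt{\frac{8\ell}{\tau_E}}\Big).
\]
The right side is at most $\epsilon+\epsilon_E$ if we take the parameters of Theorem~\ref{thm:main} for accuracy $\epsilon/2$ and multiply $K$ and $\tau_E$ by $\lceil18\ell\rceil$.

\paragraph{No bound on the norm of $\wtrue$}
Suppose only that $\ctrue=\Phi\wtrue$ has values in $[-1,1]$. After restricting to their span, we may assume that the features span $\R^d$. The Kiefer--Wolfowitz theorem \cite{kw} provides a distribution $\xi$ on pairs such that $\Sigma=\E_{x\sim\xi}\,\phi(x)\phi(x)^\top$ is invertible and $\phi(x)^\top\Sigma^{-1}\phi(x)\le d$ for all $x$. Replace $\phi$ by $(d\Sigma)^{-1/2}\phi$, which preserves Assumption~\ref{ass:lin}. In the new coordinates, redefine
\[
\cW=\{w:|\ip{\phi(x)}{w}|\le1\text{ for all }x\}.
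\]
This set is closed, convex and symmetric, and it contains the parameter of $\ctrue$. Its elements satisfy $\norm{w}^2=d\,\E_{x\sim\xi}\ip{\phi(x)}{w}^2\le d$. Hence the norm $\norm{g}_*=\max_{w\in\cW}\ip{w}{g}$ is at most $\sqrt d\,\norm{g}$.

Theorem~\ref{thm:regret} applies unchanged. With $\alpha=\sqrt d/(2\sqrt K)$, the regret of the cost player is at most $\frac d{2\alpha}+2\alpha K=2\sqrt{dK}$, and the proof of Theorem~\ref{thm:il} gives
\[
\E\norm{\bar\lambda-\lambda^{\expert}}_*\le\rho+3\sqrt{d/K}+2\sqrt{d/\tau_E}.
\]
Multiplying $K$ and $\tau_E$ by $d$ restores $(\epsilon+\epsilon_E)$-suboptimality. The resulting budgets are $\widetilde{\cO}(d^2H^7\epsilon^{-3}\log|\cA|)$ pairs and $d\lceil4H^2/\epsilon_E^2\rceil$ demonstrations, which are still within \eqref{eq:source}. In this variant, the change of coordinates and the projection use the whole matrix $\Phi$.

\end{document}
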